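\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Os}{O^{*}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1:} }{\hfill$\triangle$\par\medskip}

\title{\LARGE\bf The Maximum Admissible Lipschitz Constant for Observer Existence Is PSPACE-Complete to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Gamma(A,C)$ be the supremum of the numbers $\gamma$ such that the system $\dot x=Ax+\Phi(x,u)$, $y=Cx$ has a convergent observer for every known, globally $\gamma$-Lipschitz nonlinearity $\Phi$. Any causal observer is allowed. LMI designs that maximize the admissible Lipschitz constant compute lower bounds on $\Gamma$. We prove that, for rational pairs with $n$ states and an unrestricted number of outputs, approximating $\Gamma$ within a factor $2^{n^{1-\eta}}$ is PSPACE-hard for every fixed $\eta\in(0,1)$. Approximation within $2^{n^{1/3}}$ remains PSPACE-hard when the entries of $A$ lie in $\{-2,-1,0,1\}$ and $C$ selects coordinates. Conversely, $\Gamma$ can be computed to any given accuracy in polynomial space. Thus, unless the existential theory of the reals is PSPACE-complete, no sufficient condition made of linear or bilinear matrix inequalities constructible in polynomial time comes within these factors of $\Gamma$ for all pairs.
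\end{abstract}

\section{Introduction}

How large a Lipschitz nonlinearity can be added to a linear system before its state can no longer be estimated? Thau \cite{Thau} gave the first sufficient bound. Raghavan and Hedrick \cite{RH} developed a Riccati design, and Rajamani \cite{Raj} gave a frequency domain condition on the observer gain. Rajamani and Cho \cite{RC} related the existence of an observer to the distance to unobservability, a relation re-examined by Aboky, Sallet and Vivalda \cite{ASV}. Pertew, Marquez and Zhao \cite{PMZ} used dynamic gains. Abbaszadeh and Marquez \cite{AM}, whose paper is our starting point, made the admissible Lipschitz constant the objective of an LMI optimization problem and interpreted the optimum as a robustness margin. Work on less conservative conditions has continued since; see for instance \cite{ZB,Ann}.

For an unstructured nonlinearity, every such design gives a lower bound on one number: the supremum $\Gamma(A,C)$ of the Lipschitz constants for which some observer is guaranteed to exist. One would like a tractable condition that attains this number, or at least comes within a known factor of it. The hope seems reasonable. The data are two matrices, the nonlinearity obeys a single Euclidean bound, and a single \emph{integral} quadratic constraint is handled exactly by an LMI. The familiar hardness results of control theory have other sources, such as interval uncertainty \cite{PR}, matrix polytopes \cite{GO,VJ}, or output feedback synthesis \cite{ACNT}; see the survey \cite{BT}. Closest in spirit is Megretski's question on the conservatism of the circle criterion \cite{Meg}, whose matrix formulation was answered by Rump \cite{Rump}. That work concerns the loss incurred when a pointwise constraint is replaced by an integral one. It does not involve measurements or computational hardness.

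In this paper we determine the complexity of approximating $\Gamma$. For rational pairs with any number of outputs, it is PSPACE-hard to tell apart the following two situations (Theorem~\ref{t:main}):
\begin{itemize}
\item for some nonlinearity $\Phi(x)$ with Lipschitz constant $1$, no observer of any kind converges;
\item for every nonlinearity $\Phi(x,u)$ with Lipschitz constant $2^{n^{1-\eta}}$, there is an exponentially convergent observer with finite $\mathcal L_2$ gain.
\end{itemize}
Here $\eta\in(0,1)$ is fixed. With the gap $2^{n^{1/3}}$, the hardness persists for matrices with small integer entries (Theorem~\ref{t:small}). A polynomial space algorithm gives the matching upper bound (Theorem~\ref{t:upper}). These results concern the existence of an arbitrary causal observer. They do not assert that the best observer with a constant gain is equally hard to approximate.

The proof rests on one effect of the measurements. Along two trajectories with the same output, the Lipschitz inequality becomes a constraint on their difference. We arrange that the right side of this constraint must nearly vanish once per unit of time. At those instants the constraint imposes many linear equations together, and the timing of the instants carries the symbols of a computation.

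Section 2 defines $\Gamma$ and characterizes it through indistinguishable trajectories. Section 3 proves the main theorem, and Section 4 removes the large numbers from its instances. Section 5 gives the upper bound and the consequence for LMI designs. Section 6 contains two examples.

\section{Preliminaries and Problem Statement}

Consider the system
\begin{equation}\label{sys}
\dot x=Ax+\Phi(x,u)+Bw,\qquad y=Cx+Dw,\qquad x\in\R^n .
\end{equation}
The input $u$ is known, measurable and locally bounded, and may have any finite dimension. The disturbance $w\in\mathcal L_2$ is unknown. The function $\Phi$ is known and continuous, and
\begin{equation}\label{lip}
\|\Phi(x_1,u)-\Phi(x_2,u)\|\le\gamma\|x_1-x_2\|\qquad\text{for all }x_1,x_2,u .
\end{equation}
Vector norms are Euclidean, matrix norms are induced, and $j=\sqrt{-1}$.

An \emph{observer} is any rule that produces an estimate $\hat x(t)$ from $u$ and $y$ on $[0,t]$. It may depend on $\Phi$. It is \emph{convergent} if $x(t)-\hat x(t)\to0$ for all $x(0)$ and $u$ when $w=0$. A number $\gamma>0$ is \emph{admissible} for $(A,C)$ if \eqref{sys} has a convergent observer for every $\Phi$ satisfying \eqref{lip}. The \emph{maximum admissible Lipschitz constant} $\Gamma(A,C)$ is the supremum of the admissible numbers, or $0$ if there are none. To \emph{approximate $\Gamma$ within a factor $K$} is to find $\hat\gamma$ with $\hat\gamma\le\Gamma\le K\hat\gamma$. Rational data are written in binary.

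Call a locally absolutely continuous function $e$ a \emph{$\gamma$-hidden motion} if
\begin{equation}\label{hid}
Ce\equiv0,\qquad \|\dot e-Ae\|\le\gamma\|e\|\quad\text{almost everywhere}.
\end{equation}
It is \emph{persistent} if it is defined on $[0,\infty)$ and does not tend to zero. Since $\|\dot e\|\le(\|A\|+\gamma)\|e\|$, a nonzero hidden motion never vanishes. Multiplication by $\E^{\beta t}$, $\beta>0$, turns a $\gamma$-hidden motion into a $(\gamma+\beta)$-hidden one. The inequality in \eqref{hid} is equivalent to $\|e(t)-e(s)-\int_s^tAe\|\le\gamma\int_s^t\|e\|$ for all $s<t$, so it is preserved under locally uniform limits.

The next lemma is an instance of the known relation between incremental detectability \cite{SW} and optimization-based estimation \cite{RRM,AR}. We claim no novelty for it and include a proof for completeness.

\begin{lemma}\label{l:hid}
$\Gamma(A,C)$ is the infimum of the $\gamma$ for which a persistent $\gamma$-hidden motion exists. If $\gamma<\Gamma(A,C)$, every system \eqref{sys}--\eqref{lip} has an observer that converges exponentially when $w=0$ and satisfies, for some finite $\mu$,
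\[
\|x-\hat x\|_{\mathcal L_2}\le\mu\big(\|w\|_{\mathcal L_2}+\|x(0)-\hat x(0)\|\big).
\]
\end{lemma}

\begin{pf}
Denote the infimum by $\Gamma_0$. If $\gamma>\Gamma_0$, take a persistent $\gamma$-hidden motion $e$. Put $\Phi(x,u)=\gamma ux/\max(1,\|u\|)$ with $u\in\R^{n\times n}$, and apply the input $u=(\dot e-Ae)e^T/(\gamma\|e\|^2)$. Both $x=0$ and $x=e$ are solutions with zero output, so no observer converges.

Now let $\gamma<\gamma+\beta<\Gamma_0$. We claim that for some $T>0$ every nonzero $\gamma$-hidden motion on $[0,T]$ has $\|e(T)\|<\|e(0)\|/4$. Otherwise take counterexamples $e_k$ on $[0,k]$, and let $t_k$ minimize $\E^{\beta t}\|e_k(t)\|$. This function grows by a factor at least $\E^{\beta k}/4$ between $t_k$ and $k$, so $k-t_k\to\infty$. Shift $\E^{\beta t}e_k(t)$ to start at $t_k$ and normalize it there. The Arzel\`a--Ascoli theorem gives a $(\gamma+\beta)$-hidden motion with norm at least $1$ on $[0,\infty)$, a contradiction.

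Next, there is a constant $K$ such that $\|\dot e-Ae\|\le\gamma\|e\|+|\psi|$ on $[0,T]$ implies
\begin{equation}\label{ioss}
\|e(T)\|\le\tfrac14\|e(0)\|+K\big(\|Ce\|_{\mathcal L_2[0,T]}+\|\psi\|_{\mathcal L_2[0,T]}\big).
\end{equation}
Indeed, counterexamples for $K\to\infty$, normalized by $\|e(T)\|=1$, are bounded and equicontinuous by Gronwall's inequality. A limit of them would contradict the choice of $T$.

On $I_k=[kT,(k+1)T)$ let $\hat x$ follow the undisturbed model. At the end of $I_k$, choose an undisturbed solution $\bar x$ on $I_k$ that minimizes
\[
\tfrac14\|\bar x(kT)-\hat x(kT)\|+K\|y-C\bar x\|_{\mathcal L_2(I_k)},
\]
and reset $\hat x$ to its final value. The cost is continuous and coercive in $\bar x(kT)$, so a minimizer exists. Write $E_k=\|x(kT)-\hat x(kT)\|$. The undisturbed solution through $x(kT)$ shows that the minimum is at most $E_k/4+O(\|w\|_{\mathcal L_2(I_k)})$. Then \eqref{ioss}, applied to $x-\bar x$, gives $E_{k+1}\le E_k/2+O(\|w\|_{\mathcal L_2(I_k)})$. Gronwall's inequality between the resets completes the proof.
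\end{pf}

If $\ker C=\{0\}$ then $\Gamma=\infty$, and we exclude this case from now on. By Lemma~\ref{l:hid},
\begin{equation}\label{basic}
\begin{gathered}
\Gamma(A,C)\le\|A\|,\qquad \Gamma(aA,C)=a\,\Gamma(A,C)\quad(a>0),\\
|\Gamma(A,C)-\Gamma(A',C)|\le\|A-A'\| .
\end{gathered}
\end{equation}
These follow from constant motions, rescaling of time, and the triangle inequality, respectively.

\section{Hardness of Maximizing the Admissible Lipschitz Constant}

This section is devoted to the following theorem.

\begin{theorem}\label{t:main}
Fix $\eta\in(0,1)$. For rational pairs $(A,C)$ with $n$ states and any number of outputs, it is PSPACE-hard to distinguish the following cases.
\begin{enumerate}
\item[(i)] $\Gamma(A,C)<1$, and there is a $1$-Lipschitz function $\Phi(x)$, independent of $u$ and with $\Phi(0)=0$, for which \eqref{sys} has no convergent observer.
\item[(ii)] $\Gamma(A,C)>2^{n^{1-\eta}}$.
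\end{enumerate}
\end{theorem}

\subsection{A Combinatorial Problem}

Orlin \cite{Orlin} proved that the following problem is PSPACE-complete. Given a formula $\Psi(X,X')$ in conjunctive normal form, with $X,X'\in\{0,1\}^a$, decide whether an infinite sequence $X_0,X_1,\dots$ satisfies $\Psi(X_i,X_{i+1})$ for all $i$. We use it in a serial form.

An \emph{instance} consists of integers $q\ge2$ and $m\ge1$, written in unary, and four tables $f_1,g_1,f_2,g_2:\Z_q\to\{0,\dots,2q\}$. Put $\ell_1=1$ and $\ell_2=m$. A \emph{run} is an infinite sequence $\sigma_0,\sigma_1,\dots$ in $\Z_q$ such that
\begin{equation}\label{run}
f_\nu(\sigma_i)=g_\nu(\sigma_{i-\ell_\nu}),\qquad \nu=1,2,\quad i\ge m .
\end{equation}

\begin{lemma}\label{l:run}
Deciding whether a run exists is PSPACE-hard. If one exists, there is a two-sided periodic solution of \eqref{run} with period at most $q^m$.
\end{lemma}

\begin{pf}
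Given $\Psi$, consider a nondeterministic automaton with a first-in first-out buffer of $m=2a$ bits. Each transition removes one bit and appends one bit, and $m$ transitions form a pass. The automaton repeats a fixed program. For each clause it makes one pass that copies the buffer $(X,X')$ and blocks unless that clause of $\Psi(X,X')$ holds. One more pass replaces $X$ by arbitrary bits. It then does the same with the roles of the two halves exchanged.

The control state consists of the pass number, the position in the pass, and a flag recording whether the current clause has been satisfied. So there are polynomially many transitions. Every infinite computation reaches the start of the program. Hence one exists exactly when Orlin's problem has a solution. Number the transitions by $\Z_q$. Let $f_1,g_1$ give their source and target states, and $f_2,g_2$ the bits removed and appended. Then \eqref{run} describes the infinite computations.

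For the last claim, two of any $q^m+1$ blocks of $m$ consecutive symbols coincide. Repeat the segment between their starting points.
\end{pf}

\subsection{Construction of the Pair $(A,C)$}

Fix an instance and an integer $N\ge(q+m)^2$. Put
\[
\tau=N^{-N/2},\qquad \omega=2\pi N^N,\qquad \varepsilon=\tau/\omega,\qquad \delta=\omega^{-3}.
\]
Note that $\omega^{-1}\le\tau$ and $\omega^{-2}\le\varepsilon$. We write $a\lesssim b$, or $a=\Os(b)$, if $|a|\le2^{\kappa N}b$ for a constant $\kappa$ independent of the instance, of $N$, of the motion and of time. For example,
\begin{equation}\label{moderate}
q^m\lesssim1,\qquad \E^{2m}\lesssim1,\qquad m^N/N!\le(\E m/N)^N\lesssim\tau .
\end{equation}
A quantity that is $\Os(\tau)$ tends to zero as $N\to\infty$, uniformly in the instance. We use this finitely many times, and assume throughout that $N$ exceeds a suitable absolute constant. Complex variables stand for pairs of real ones.

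The core of the system is a clock $c\in\mathbb C$ and $q+3$ filter chains, which we call \emph{lines}:
\begin{equation}\label{core}
\dot c=j\pi c,\qquad \dot x_{k,r}=(j\omega_k-1)x_{k,r}+x_{k,r+1},\qquad 0\le k\le q+2,\quad 0\le r<N .
\end{equation}
Here $v_k=x_{k,N}$ is the input of line $k$. The carrier frequency is $\omega_k=k\omega$ for $1\le k\le q$, and $\omega_k=0$ for $k=0,q+1,q+2$. Write \eqref{core} as $\dot\xi=F\xi+Gv$, where $\xi$ collects $c$ and the $x_{k,r}$ with $r<N$. Define
\[
Y_k(t)=\E^{-j\omega_kt}x_{k,0}(t),\qquad R_{k,\ell}=\E^{\ell}\sum_{r<N}\frac{(-\ell)^r}{r!}\,x_{k,r}.
\]
The linear functions $R_{k,\ell}$ of the present state recover the past of the lines.

\begin{lemma}\label{l:delay}
Let $1\le\ell\le m$, and suppose that $\dot\xi=F\xi+Gv+d$ on $[t-\ell,t]$. Then, with essential suprema over this interval,
\[
\big|R_{k,\ell}(t)-\E^{j\omega_kt}Y_k(t-\ell)\big|\lesssim\tau\sup\|v\|+\sup\|d\| .
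\]
\end{lemma}

\begin{pf}
The functions $X_r(s)=\E^{-j\omega_ks}x_{k,r}(s)$ satisfy $\dot X_r=-X_r+X_{r+1}+d_r$ with $|d_r|\le\|d\|$. Put $S(\theta)=\E^\theta\sum_{r<N}(-\theta)^rX_r(t-\ell+\theta)/r!$. Then $S(0)=Y_k(t-\ell)$ and $S(\ell)=\E^{-j\omega_kt}R_{k,\ell}(t)$. The derivative telescopes:
\[
S'(\theta)=\E^\theta\Big[\frac{(-\theta)^{N-1}}{(N-1)!}X_N+\sum_{r<N}\frac{(-\theta)^r}{r!}d_r\Big].
\]
Integrate over $[0,\ell]$ and use \eqref{moderate}.
\end{pf}

Expand $f_\nu(\sigma)=\sum_{k=1}^q\hat f_\nu(k)\E^{2\pi jk\sigma/q}$, and likewise $g_\nu$. Let $M\xi$ be the vector of the following \emph{tests}:
\begin{align}
&x_{k,0}-c, &&1\le k\le q,\label{T1}\\
&R_{q,1}+c,\label{T2}\\
&x_{q+\nu,0}+\textstyle\sum_{k=1}^q\hat g_\nu(k)R_{k,1}, &&\nu=1,2,\label{T3}\\
&(-1)^{\ell_\nu}R_{q+\nu,\ell_\nu}+\textstyle\sum_{k=1}^q\hat f_\nu(k)R_{k,1}, &&\nu=1,2.\label{T4}
\end{align}
We have $\|M\|\lesssim1$. Define also the real-linear functions
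\[
z=\operatorname{Im}c-\frac{\pi}{\omega}\operatorname{Re}x_{0,0},\qquad H\xi=(z,\varepsilon c).
\]
Since $N\ge2$, we have $HG=0$.

The full state is $e=(\xi,a,\zeta,o_1,o_2,o_3)$. The matrix $C$ selects $(o_1,o_2,o_3)$, and $A$ is the matrix of the system
\begin{equation}\label{pair}
\begin{aligned}
\dot\xi&=F\xi+\delta^{-2}Ga, &\quad \dot a&=0, &\quad \dot\zeta&=\delta^{-1}HF\xi,\\
\dot o_1&=\delta^{-1}a, &\dot o_2&=\delta\omega^{-1}M\xi, &\dot o_3&=\delta\zeta-H\xi .
\end{aligned}
\end{equation}
Its real dimension is $n\le10qN$.

The scaling is chosen so that, with $v=a/\delta^2$ and $\gamma\lesssim\delta^2$, condition \eqref{hid} essentially says
\[
\|v\|+\omega^{-1}\|M\xi\|\lesssim|z|+\varepsilon|c| .
\]
The clock makes $z$ change sign once per unit of time, and then all tests must nearly vanish. Line $0$ can move a zero of $z$ by an amount of order $1/\omega$. This hardly affects the $Y_k$, but it turns the carriers through an arbitrary angle. Tests \eqref{T1} and \eqref{T2} restrict the angle between consecutive zeros to $q$ values, which are the symbols. Test \eqref{T3} stores $g_\nu$ of the current symbol, and \eqref{T4} checks \eqref{run}.

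\subsection{From a Run to a Hidden Motion}

\begin{proposition}\label{p:yes}
There is an absolute integer $\kappa_0$ such that, for all sufficiently large $N\ge(q+m)^2$, the existence of a run implies that \eqref{pair} has a smooth, periodic, nonzero $2^{\kappa_0N}\delta^2$-hidden motion.
\end{proposition}

\begin{pf}
Take a periodic run as in Lemma~\ref{l:run}. Choose $s_i\in[0,2\pi)$ with $s_i-s_{i-1}\equiv2\pi\sigma_i/q$ modulo $2\pi$. We first construct a solution of \eqref{core} such that, at all integers $i$,
\begin{equation}\label{target}
\begin{gathered}
Y_0(i)=(-1)^is_i,\qquad Y_k(i)=(-1)^i\E^{-jks_i}\quad(1\le k\le q),\\
Y_{q+\nu}(i)=(-1)^ig_\nu(\sigma_i)\quad(\nu=1,2).
\end{gathered}
\end{equation}
These sequences have a common even period $P\le2q^{m+1}\lesssim1$. Each is a sum $\sum_\vartheta b_\vartheta\E^{j\vartheta i}$ over the $P$ multiples $\vartheta$ of $2\pi/P$ in $[0,2\pi)$, with $|b_\vartheta|\lesssim1$. Put
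\[
\chi(\vartheta)=(1+j\vartheta)^{-N}-2\big(1+j(\vartheta+2\pi)\big)^{-N}+\big(1+j(\vartheta+4\pi)\big)^{-N}.
\]
On $[0,2\pi)$ we have $|1+j\vartheta|\le7$ and $|1+j\vartheta|\le0.6\,|1+j(\vartheta+2\pi)|$. Hence $|\chi(\vartheta)|\ge7^{-N}(1-3\cdot0.6^N)\ge7^{-N}/2$. For each line, let $Y_k$ be the periodic solution of
\[
\Big(1+\frac{d}{dt}\Big)^NY_k=(1-\E^{2\pi jt})^2\sum_\vartheta\frac{b_\vartheta}{\chi(\vartheta)}\E^{j\vartheta t}.
\]
Expanding the square shows that \eqref{target} holds. Set $c=\E^{j\pi t}$ and $x_{k,r}=\E^{j\omega_kt}(1+d/dt)^rY_k$ for $0\le r\le N$. This is a $P$-periodic solution of \eqref{core}. Each $Y_k$ is a sum of $3P$ exponentials with frequencies at most $6\pi$ and coefficients $\Os(1)$. Therefore
\begin{equation}\label{yesb}
|Y_k|+|\dot Y_k|\lesssim1,\qquad \|\dot\xi\|+\|\dot v\|\lesssim\omega,\qquad \|v(t)\|\lesssim\sin^2\pi t .
\end{equation}

Let $t_i=i+s_i/\omega$. Since $\omega\in2\pi\Z$, we have $\E^{jk\omega t_i}=\E^{jks_i}$. By \eqref{target}, \eqref{yesb} and Lemma~\ref{l:delay}, the following hold at $t_i$ up to errors $\Os(\tau)$, for $1\le k\le q$:
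\begin{gather*}
c=x_{k,0}=(-1)^i,\qquad R_{k,1}=-(-1)^i\E^{2\pi jk\sigma_i/q},\\
x_{q+\nu,0}=(-1)^ig_\nu(\sigma_i),\qquad (-1)^{\ell_\nu}R_{q+\nu,\ell_\nu}=(-1)^ig_\nu(\sigma_{i-\ell_\nu}).
\end{gather*}
Substitution in \eqref{T1}--\eqref{T4}, together with \eqref{run}, gives $\|M\xi(t_i)\|\lesssim\tau$. Moreover,
\[
z(t_i)=(-1)^i\sin\frac{\pi s_i}{\omega}-\frac\pi\omega\big((-1)^is_i+\Os(\omega^{-1})\big)=\Os(\omega^{-2})=\Os(\varepsilon).
\]

Now let $|t-i|\le1/2$. Then
\[
|\sin\pi t-\sin\pi t_i|=2\Big|\cos\frac{\pi(t+t_i)}2\Big|\,\Big|\sin\frac{\pi(t-t_i)}2\Big|\ge\frac43|t-t_i| .
\]
The other term of $z$ has derivative $\Os(\omega^{-1})$, so $|z(t)-z(t_i)|\ge|t-t_i|$. Thus $|t-t_i|\lesssim|z(t)|+\varepsilon$. Using \eqref{yesb} and $|z|\le2$, we obtain
\begin{gather*}
\omega^{-1}\|M\xi(t)\|\lesssim\varepsilon+|t-t_i|\lesssim|z(t)|+\varepsilon,\\
\|v\|\lesssim z^2+\omega^{-2}\lesssim|z|+\varepsilon,\qquad \delta\|\dot v\|\lesssim\varepsilon .
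\end{gather*}
All three quantities are therefore $\Os(\|H\xi\|)$ at all times. Finally take $e=(\xi,\delta^2v,\delta^{-1}H\xi,0,0,0)$. Then $Ce=0$ and
\[
\dot e-Ae=\big(0,\ \delta^2\dot v,\ 0,\ -\delta v,\ -\delta\omega^{-1}M\xi,\ 0\big).
\]
Hence $\|\dot e-Ae\|\lesssim\delta\|H\xi\|\le\delta^2\|e\|$.
\end{pf}

\subsection{From a Hidden Motion to a Run}

The converse holds for a Lipschitz constant that is larger by an exponential factor.

\begin{proposition}\label{p:no}
Let $\lambda=2^{(\kappa_0+2)N}$. For all sufficiently large $N\ge(q+m)^2$, if \eqref{pair} has a persistent $\lambda\delta^2$-hidden motion, then a run exists.
\end{proposition}

\begin{pf}
Let $e$ be such a motion. Note that $\lambda\lesssim1$.

\emph{Step 1: reduction to the core.} Put $v=a/\delta^2$ and $d=\dot\xi-F\xi-Gv$. Since $o_1,o_2,o_3$ vanish identically, \eqref{hid} gives
\[
\max\big\{\|d\|,\ \delta\|v\|,\ \delta\omega^{-1}\|M\xi\|,\ \|\delta\zeta-H\xi\|\big\}\le\lambda\delta^2\|e\| .
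\]
By continuity, the last three bounds hold at every time. They imply $\|e\|\le\|\xi\|+\delta^{-1}\|H\xi\|+2\lambda\delta\|e\|$, and hence $\|e\|\le2(\|\xi\|+\delta^{-1}\|H\xi\|)$. So $\xi$ never vanishes and does not tend to zero, and
\begin{equation}\label{key}
\max\big\{\delta^{-1}\|d\|,\ \|v\|,\ \omega^{-1}\|M\xi\|\big\}\le2\lambda\big(\|H\xi\|+\delta\|\xi\|\big).
\end{equation}

\emph{Step 2: the clock eventually dominates.} Put $\rho=|c|$ and $V=\max_{k,\,r<N}2^{r-N}|x_{k,r}|$. We have $\|H\xi\|+\delta\|\xi\|\lesssim\rho+V/\omega$. By \eqref{key} there is a number $\Lambda$, with $1\le\Lambda\lesssim1$, such that $\|v\|+\delta^{-1}\|d\|\le\Lambda(\rho+V/\omega)$. Differentiating a maximizing entry of $V$ gives, almost everywhere,
\[
\dot V\le-V/2+\Lambda(\rho+V/\omega),\qquad |\dot\rho|\le\delta\Lambda(\rho+V/\omega).
\]
Where $V\ge8\Lambda\rho$ we have $\Lambda(\rho+V/\omega)\le V/4$, so that $\dot V\le-V/4$ and $8\Lambda|\dot\rho|\le V/4$. Thus $V-8\Lambda\rho$ cannot increase while it is positive, and the region $V\le8\Lambda\rho$ is forward invariant. The motion must enter this region, since otherwise $V$ and $\rho$ would tend to zero. For all large times we therefore have $\rho>0$ and, by \eqref{key},
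\begin{equation}\label{dom}
\|\xi\|+\|v\|+|\dot Y_k|\lesssim\rho,\qquad \|d\|\lesssim\delta\rho,\qquad \|M\xi\|\lesssim\omega|z|+\tau\rho .
\end{equation}

\emph{Step 3: the zeros of $z$.} Write $c=\rho\E^{j\varphi}$ with $\varphi$ continuous. By \eqref{dom},
\[
\dot\rho/\rho=\Os(\delta),\qquad \dot\varphi=\pi+\Os(\delta),\qquad z/\rho=\sin\varphi+\Os(\omega^{-1}).
\]
So $z$ changes sign while $\varphi$ passes from $i\pi-\pi/2$ to $i\pi+\pi/2$. For every large integer $i$ we can thus choose a time $t_i$ with $z(t_i)=0$ and $\varphi(t_i)=i\pi+\Os(\omega^{-1})$. For $1\le\ell\le m$ it follows that
\[
t_i-t_{i-\ell}=\ell+\Os(\omega^{-1}),\qquad c(t_{i-\ell})=(-1)^\ell c(t_i)\big(1+\Os(\omega^{-1})\big).
\]
Also, $\rho$ varies by a factor of at most $2$ on $[t_i-m-1,t_i]$. Apply Lemma~\ref{l:delay} at $t_i$, and use the bound on $\dot Y_k$ to replace $Y_k(t_i-\ell)$ by $Y_k(t_{i-\ell})$. The result is
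\begin{equation}\label{read}
(-1)^\ell\,\frac{R_{k,\ell}(t_i)}{c(t_i)}=\E^{j\omega_k(t_i-t_{i-\ell})}\,\frac{x_{k,0}(t_{i-\ell})}{c(t_{i-\ell})}+\Os(\tau).
\end{equation}

\emph{Step 4: the symbols.} By \eqref{dom}, each test at $t_i$, divided by $c(t_i)$, is $\Os(\tau)$. Put $\theta_i=\omega(t_i-t_{i-1})$. Test \eqref{T1} at $t_{i-1}$ and \eqref{read} give
\[
-R_{k,1}(t_i)/c(t_i)=\E^{jk\theta_i}+\Os(\tau),\qquad1\le k\le q .
\]
Test \eqref{T2} now gives $\E^{jq\theta_i}=1+\Os(\tau)$. Hence there is $\sigma_i\in\Z_q$ with $\theta_i\equiv2\pi\sigma_i/q+\Os(\tau)$ modulo $2\pi$. Test \eqref{T3} gives
\[
x_{q+\nu,0}(t_i)/c(t_i)=g_\nu(\sigma_i)+\Os(\tau).
\]
Use this at $t_{i-\ell_\nu}$ in \eqref{read}, recalling that $\omega_{q+\nu}=0$. Test \eqref{T4} becomes
\[
g_\nu(\sigma_{i-\ell_\nu})-f_\nu(\sigma_i)=\Os(\tau).
\]
This estimate involves only the times $t_{i-m-1},\dots,t_i$, so it is uniform in $i$. Its left side is an integer and is therefore zero. A tail of $(\sigma_i)$ is a run.
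\end{pf}

\begin{pf}[Proof of Theorem~\ref{t:main}]
Given an instance, choose $N$ of polynomial size, large enough for both propositions and with $N^\eta\ge11q$. Then $n+1\le N^{1+\eta}$, so $(n+1)^{1-\eta}\le N$.

Divide the matrix of \eqref{pair} by $2^{\kappa_0N+1}\delta^2$. Replace each entry by an integer multiple of $1/(4n)$ at distance at most $1/(4n)$, and call the result $A'$. The entries have magnitude $2^{O(N\log N)}$ and are explicit expressions in $\E$, $\pi$, $\sqrt N$ and roots of unity. So $A'$ is computable in polynomial time. Rounding changes the matrix by at most $1/4$ in norm. By Lemma~\ref{l:hid}, \eqref{basic} and the two propositions,
\begin{equation}\label{gap}
\Gamma(A',C)\le\tfrac34\ \text{ if a run exists},\qquad \Gamma(A',C)\ge2^{2N-1}-\tfrac14>2^N\ \text{ otherwise}.
\end{equation}

To obtain the nonlinearity in (i), append one measured state $x_0$ with $\dot x_0=x_0$. This does not change $\Gamma$. If a run exists, Proposition~\ref{p:yes} provides, after rescaling time, a smooth periodic nonzero $\frac34$-hidden motion $e$ of $(A',C)$. The function $d=\dot e-A'e$ is Lipschitz in $t$, with some constant $K\ge1$. Define
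\[
\Phi(x_0,0)=0\quad(x_0\in\R),\qquad \Phi\big(K\E^t,e(t)\big)=\big(0,d(t)\big)\quad(t\ge0).
\]
This function is $1$-Lipschitz on its domain, because $\|d(t)\|\le\|e(t)\|$ and $\|d(t)-d(s)\|\le|K\E^t-K\E^s|$. By Kirszbraun's theorem \cite{Kir}, a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. For such an extension, $(K\E^t,0)$ and $(K\E^t,e(t))$ are solutions with the same output. Their difference does not tend to zero, so no observer converges. Lemma~\ref{l:run} completes the proof.
\end{pf}

\section{Hardness for Matrices with Small Integer Entries}

The matrices of Section 3 have very large entries. We now show that the hardness does not depend on this.

\begin{theorem}\label{t:small}
Approximating $\Gamma(A,C)$ within a factor $2^{n^{1/3}}$ is PSPACE-hard for pairs with $n$ states and any number of outputs, even if the entries of $A$ lie in $\{-2,-1,0,1\}$ and $C$ selects coordinates.
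\end{theorem}

\begin{pf}
Take $A'$ from \eqref{gap}, and let $n$ denote its order in this proof. Choose $b=O(N\log N)$, with $b\ge N$, such that $n$ and all entries of the integer matrix $Z=4nA'$ are less than $2^b$ in absolute value. Put $J=16b$. Binary expansion gives
\[
A:=2^{-J}Z=\sum_{l=15b+1}^{J}2^{-l}A_l ,
\]
where the $A_l$ have entries in $\{-1,0,1\}$. Let $(\hat A,\hat C)$ be the pair of the system
\[
\dot e_0=\sum_{l=15b+1}^JA_le_l,\qquad \dot e_l=e_{l-1}-2e_l\quad(1\le l\le J),\qquad y=Ce_0,
\]
with state $\hat e=(e_0,\dots,e_J)$. It has the required form. We claim that
\begin{equation}\label{comp}
\Gamma(\hat A,\hat C)\le\Gamma(A,C)+2^{-J},\qquad \Gamma(A,C)\le19nb\,\Gamma(\hat A,\hat C)+2^{-J}.
\end{equation}

Put $\alpha=2^{-14b}$ and $\varrho=(3/4)^{15b}$. Then $\|A\|\le\alpha$ and $2^{-7b}\le\varrho\le2^{-6b}$, so $nb\varrho\le2^{-4b}$. For any locally absolutely continuous $\hat e$, let $d_0,\dots,d_J$ be the blocks of $\dot{\hat e}-\hat A\hat e$, and define
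\[
\tilde e_l=e_l-2^{-l}e_0,\qquad V=\max_{1\le l\le J}(4/3)^{\min(l,15b)}\|\tilde e_l\| .
\]
We have $\tilde e_0=0$ and $\dot{\tilde e}_l=\tilde e_{l-1}-2\tilde e_l+d_l-2^{-l}\dot e_0$. Consequently
\begin{equation}\label{fast}
\dot V\le-\tfrac23V+\|\dot e_0\|+\varrho^{-1}\max_{l\ge1}\|d_l\|,\qquad \|\dot e_0-Ae_0-d_0\|\le nb\varrho V .
\end{equation}

For the first inequality in \eqref{comp}, let $e_0$ be a persistent $\gamma$-hidden motion of $(A,C)$. By \eqref{basic} it suffices to consider $\gamma\le2\alpha$, so that $\|\dot e_0\|\le3\alpha\|e_0\|$. Define $e_1,\dots,e_J$ by $d_l=0$ and $\tilde e_l(0)=0$. By \eqref{fast}, $V-6\alpha\|e_0\|$ decreases whenever it is positive. Hence $V\le6\alpha\|e_0\|$ at all times, and $\|d_0\|\le(\gamma+6nb\varrho\alpha)\|e_0\|\le(\gamma+2^{-J})\|\hat e\|$. This proves the first inequality, and shows that $\Gamma(\hat A,\hat C)<2\alpha$.

For the second, let $\hat e$ be a persistent $\gamma$-hidden motion of $(\hat A,\hat C)$ with $\gamma\le2\alpha$. Each $\|d_l\|$ is at most $\gamma\|\hat e\|\le\gamma(2\|e_0\|+JV)$. Put $\beta=\alpha+4\gamma/\varrho\le9\cdot2^{-7b}$. Since $b$ is large, \eqref{fast} gives
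\[
\|\dot e_0\|\le(\alpha+2\gamma)\|e_0\|+2^{-3b}V,\qquad \dot V\le-V/2+\beta\|e_0\| .
\]
Where $V\ge4\beta\|e_0\|$ we have $\dot V\le-V/4$ and $4\beta\|\dot e_0\|\le V/4$. As in Step 2 of Proposition~\ref{p:no}, it follows that $V\le4\beta\|e_0\|$ for all large times. Then $\|\hat e\|\le3\|e_0\|$, so $e_0$ does not tend to zero, and
\[
\|\dot e_0-Ae_0\|\le(3\gamma+4nb\varrho\beta)\|e_0\|\le(19nb\gamma+2^{-J})\|e_0\| .
\]
This proves \eqref{comp}.

By \eqref{gap} and \eqref{comp}, $2^J\Gamma(\hat A,\hat C)$ is at most $4n$ if a run exists, and at least $2^{2N}/(19b)$ otherwise. For large $N$ the ratio of these bounds exceeds $2^N$. The order of $\hat A$ is $n(J+1)=O(qN^2\log N)$, which is at most $N^3$ because $q\le\sqrt N$. The theorem follows.
\end{pf}

\section{A Matching Upper Bound and the Limits of LMI Designs}

The upper bound uses the standard device of searching a fine discretization without storing it.

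\begin{theorem}\label{t:upper}
Given a rational pair $(A,C)$ with $\ker C\ne\{0\}$ and a rational $\Delta>0$, one can compute $\Gamma(A,C)$ to additive accuracy $\Delta$ in space polynomial in the bit length of $(A,C,\Delta)$. In particular, the promise problem of Theorem~\ref{t:main} is PSPACE-complete.
\end{theorem}

\begin{pf}
By scaling, assume $\|A\|\le1$, and take $\Delta\le1$. By bisection, it suffices to distinguish $\Gamma<\gamma$ from $\Gamma>\gamma+\Delta$ for a given rational $\gamma\in[0,1]$.

Let $h$ be $\Delta$ times a small absolute rational constant. Let $\Pi$ be the orthogonal projector onto $\ker C$, which is rational and computable in polynomial time. Form a directed graph whose vertices are the vectors $\Pi g$ with $g\in(h^2/n)\Z^n$, $\|g\|\le2$ and $\|\Pi g\|\ge1/2$. Every unit vector of $\ker C$ lies within $h^2$ of a vertex. For each integer $l$ with $|l|\le3/h$, draw an edge of weight $l$ from $v$ to $v'$ if
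\[
\|(1+lh^2)v'-v-hAv\|\le(\gamma+\Delta/3)\,h\,\|v\| .
\]

Suppose $\Gamma<\gamma$. Multiplying a persistent $\gamma$-hidden motion by $\E^{\Delta t/6}$ gives an unbounded $(\gamma+\Delta/6)$-hidden motion $e$. Its samples $e_i=e(ih)$ satisfy
\[
\|e_{i+1}-e_i-hAe_i\|\le\big((\gamma+\Delta/6)h+O(h^2)\big)\|e_i\|,
\]
with an absolute implied constant. Round $e_i/\|e_i\|$ to a vertex $v_i$, and put $l_i=\lceil h^{-2}\ln(\|e_{i+1}\|/\|e_i\|)\rceil$. Then $|l_i|\le3/h$ and $1+l_ih^2=\|e_{i+1}\|/\|e_i\|+O(h^2)$. So there is an edge of weight $l_i$ from $v_i$ to $v_{i+1}$. The partial sums of the $l_i$ are unbounded above, and therefore some simple cycle has positive weight.

Conversely, suppose that a cycle has positive weight. Traverse it forever, with vertices $v_i$ and weights $l_i$, and put $e(ih)=\exp(h^2\sum_{k<i}l_k)\,v_i$. Linear interpolation gives a persistent $(\gamma+\Delta/3+O(h))$-hidden motion. Hence $\Gamma\le\gamma+\Delta$.

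A nondeterministic machine can guess a cycle of length at most the number of vertices, one edge at a time. It stores only the first vertex, the current edge, the length and the weight, all of which have polynomially many bits. By Savitch's theorem \cite{Sav}, nondeterministic polynomial space equals PSPACE.
\end{pf}

Let $\exists\R$ be the class of problems reducible in polynomial time to the feasibility of a system of rational polynomial equations and inequalities in real unknowns. One has $\mathrm{NP}\subseteq\exists\R\subseteq\mathrm{PSPACE}$, the second inclusion being due to Canny \cite{Can}. Call a \emph{polynomial-size sufficient condition} any polynomial time procedure that converts $(A,C,\gamma)$ into such a system, whose feasibility implies $\Gamma(A,C)\ge\gamma$.

Positive semidefiniteness can be written as $X=SS^T$. So the definition covers the LMIs of \cite{AM}. It also covers bilinear matrix inequalities, searches over linear changes of coordinates, and sum-of-squares conditions of fixed degree, whatever precision their solutions require.

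\begin{corollary}
Assume $\exists\R\ne\mathrm{PSPACE}$ and fix $\eta\in(0,1)$. Every polynomial-size sufficient condition is infeasible at $\gamma=1$ for infinitely many rational pairs with $\Gamma(A,C)>2^{n^{1-\eta}}$. It is also infeasible for infinitely many triples $(A,C,\gamma)$ with $(A,C)$ as in Theorem~\ref{t:small} and $\Gamma(A,C)>2^{n^{1/3}}\gamma$.
\end{corollary}

\begin{pf}
If the first claim failed, then apart from finitely many pairs the condition would be feasible in case (ii) of Theorem~\ref{t:main}, and it is never feasible in case (i). The nonexistence of a run would then lie in $\exists\R$. This problem is PSPACE-hard, because PSPACE is closed under complement. The second claim follows in the same way from the proof of Theorem~\ref{t:small}, with $\gamma=5n2^{-J}$ in the notation used there.
\end{pf}

\noindent\emph{\textbf{Remark 1.}} The first claim also holds for conditions that only guarantee an observer when $\Phi$ does not depend on $u$. This is the purpose of the nonlinearity in case (i) of Theorem~\ref{t:main}.

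\section{Illustrative Examples}

For small systems Lemma~\ref{l:hid} can be applied by hand.

\medskip
\noindent\emph{\textbf{Example 1.}} Consider the pair
\[
A=\begin{bmatrix}0&1\\1&-1\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix}
\]
from Example 1 of \cite{AM}. A hidden motion has the form $e=(e_1,0)$, and $\dot e-Ae=(\dot e_1,-e_1)$. There is no nonzero one for $\gamma<1$, and there is a constant one for $\gamma=1$. Hence $\Gamma=1$. In particular, the value $1.1933$ reported in \cite{AM} cannot be admissible. For $\Phi(x,u)=(0,-x_1\sin u)$ and $u\equiv\pi/2$, every point $(x_1,0)$ is an equilibrium with zero output.

\medskip
\noindent\emph{\textbf{Example 2.}} The effect of a forced sign change is already visible with three states. For $R\ge1$ let
\[
A=\begin{bmatrix}0&R^3&0\\-R&0&0\\0&R&0\end{bmatrix},\qquad C=\begin{bmatrix}0&0&1\end{bmatrix}.
\]
The vector $v=(1,j/R,0)^T$ satisfies $\|(A-LC-jR^2I)v\|=1<\|v\|$ for every gain $L$. So the condition $\min_\omega\sigma_{\min}(A-LC-j\omega I)>\gamma$ of \cite{Raj} requires $\gamma<1$. The same is true of the conditions $(A-LC)^TP+P(A-LC)<-I$, $2\gamma\|P\|<1$ of \cite{AM}, as one sees by evaluating the first one at $v$.

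On the other hand, let $\gamma=R/\sqrt2$ and let $e=(e_1,e_2,0)$ be a nonzero $\gamma$-hidden motion. Put $d=\dot e-Ae$. Since $d_3=-Re_2$, we have $d_1^2+d_2^2\le\gamma^2(e_1^2-e_2^2)$. Thus $e_1\ne0$, the ratio $r=e_2/e_1$ stays in $[-1,1]$, and
\[
\dot r=-R-R^3r^2+\frac{d_2-rd_1}{e_1}\le-R+\gamma\sqrt{1-r^4}\le-R+\gamma<0 .
\]
No such motion lasts forever. Therefore $\Gamma\ge R/\sqrt2$, which exceeds both bounds by an arbitrarily large factor.

\section{Conclusions}

When arbitrary causal observers are allowed, approximating the maximum admissible Lipschitz constant of a rational pair $(A,C)$ is PSPACE-complete, even within a factor $2^{n^{1-\eta}}$. The hardness needs no structure in the nonlinearity and, for the factor $2^{n^{1/3}}$, no large numbers in the data. Unless $\exists\R=\mathrm{PSPACE}$, refinements of polynomial-size LMI conditions cannot close the gap to the true limit, so guarantees of near-optimality must restrict the plants or the observers. The construction uses a growing number of outputs, and it does not settle the case of a single output.

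\end{document}
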